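# Two-Set Diagrams Suffice: Scaling Disentanglement from Pairs of Modalities to All Their Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

A complete disentanglement of $M$ modalities has one independent factor for each of the $2^M$ regions of their Venn diagram. Pairwise methods avoid this count, but leave open whether the higher-order factors exist and whether a small objective can detect them. We show that an objective with $O(M^2)$ terms does so for every finite-valued distribution. It supplements the pairwise shared and unique components with the fourth region of each two-set diagram, the information in neither modality. If every term is at most $\varepsilon$ bits, then large batches of data decompose into $2^M$ mutually independent factors, with total error $O(M^4\varepsilon)$ bits per sample. The constant is independent of the distribution and its alphabets. A converse shows that, in the large-batch limit, the quadratic objective and the full exponential objective have the same optimum up to a factor $O(M^4)$. We also prove a guarantee for stochastic encoders of single samples.

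## 1 Introduction

Multimodal disentanglement separates information according to which modalities carry it. For two modalities, information-theoretic criteria describe one shared and two unique components [1, 2]. For $M$ modalities, the corresponding picture has a factor for every subset of them. Entropies can always be arranged in a signed Venn diagram [3], but its regions need not correspond to random variables [4].

Rizou, Frossard and Thanou [5] call these factors *atomic representations*. They identify two obstacles to learning them: their exponential number, and the shortage of tractable objectives or bounds that account for all of them. Their method, RePercENT, learns shared and unique components for each pair, and leaves higher-order decompositions to future work. Identifiability theory does reach arbitrary subsets of views [6], but it assumes that the data come from a latent factor model and uses a loss indexed by all subsets. This leads to the question:

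*"Can an objective of polynomial size certify the entire Venn decomposition, without assuming that one exists?"*

We answer it affirmatively. Our contributions are:

- **A quadratic objective.** It uses $2M(M-1)$ components, as many as RePercENT, and $2M^2-M$ information terms.
- **Equivalence with complete disentanglement.** A loss of $\varepsilon$ yields mutually independent atoms on large batches, with error $O(M^4\varepsilon)$ per sample. Conversely, any such atoms yield a small loss (Theorem 1).
- **A single-sample guarantee.** After a fraction $p$ of the information is set aside as context, the rest decomposes with error $O(M^3\varepsilon/p)$ (Theorem 2).
- **Uniqueness.** The pairwise components determine every union of atoms, up to an error polynomial in $M$ (Proposition 1).

These bounds control all the atoms jointly. No error is paid per atom.

## 2 Problem formulation

Let $X=(X_1,\dots,X_M)$ be $M\ge2$ modalities, indexed by $\mathcal M=\{1,\dots,M\}$. All random variables take finitely many values, and information is measured in bits. We use the entropy distance and the total correlation,
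$$d(a,b)=H(a\mid b)+H(b\mid a),\qquad \mathrm{TC}(z\mid Q)=\sum_A H(z_A\mid Q)-H(z\mid Q).$$
A *region* is a family $\mathcal F$ of subsets of $\mathcal M$, and $z_{\mathcal F}=(z_A)_{A\in\mathcal F}$. The region of modality $i$ is $\mathcal A_i=\{A:i\in A\}$.

> **Definition 2.1. Atomic decomposition.** An atomic decomposition is a family $(z_A)_{A\subseteq\mathcal M}$ of mutually independent variables, jointly distributed with $X$. The *Venn distance* of $X$ is
> $$D(X)=\inf_z\ \sum_{i=1}^M d(X_i,z_{\mathcal A_i}).$$

Mutual independence is stronger than the condition on disjoint subsets in [5, Definition 2.1], and matches the synthetic model of that paper. The atom $z_\varnothing$ is included for symmetry and does not affect $D$.

> **Definition 2.2. Completed pairwise representation.** This is a family $\theta=(s_{ij},u_{ij},r_{ij})_{i\ne j}$, jointly distributed with $X$, with $s_{ij}=s_{ji}$ and $r_{ij}=r_{ji}$. Its members are the *shared*, *unique* and *residual* components. The *complement* of modality $i$ is
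> $$C_i=(u_{ji})_{j\ne i}.$$

> **Problem Statement.** Find a loss on $\theta$, with polynomially many terms, that controls the distance to an atomic decomposition up to a factor polynomial in $M$.

## 3 Completing the pairwise diagrams

We first explain the additional components, then state the objective and its guarantees.

### 3.1 Representation overview

The components $s_{ij}$ and $u_{ij}$ play the same roles as in [5]: together they should be equivalent to $X_i$. The complement $C_i$ collects everything that the other modalities declare to be absent from $i$. It should be independent of $X_i$ as a whole.

Modality $j$ should divide $C_i$ just as it divides $X_i$. The part of $C_i$ inside $j$ is $u_{ji}$, and the part outside $j$ is $r_{ij}$. Using the same residual in $C_i$ and $C_j$ makes the different pairs compatible.

### 3.2 Information criteria for complete disentanglement

> **Completed pairwise objective.**
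> $$\mathcal L(\theta)=\max_{i\ne j}\ \max\Big\{\,d\big(X_i,(s_{ij},u_{ij})\big),\ \ d\big(C_i,(u_{ji},r_{ij})\big),\ \ I(X_i;C_i)\,\Big\}.\tag{1}$$

The distance terms are sums of conditional entropies, so the log-losses of any predictors bound them from above. Only $M$ terms are mutual informations.

Let $\mathcal L^*(X)=\inf_\theta\mathcal L(\theta)$. Write $X^n$ for a batch of $n$ independent samples, again regarded as $M$ modalities. By subadditivity, the per-sample optima
$$\bar D(X)=\lim_{n\to\infty}\frac{D(X^n)}n,\qquad \bar{\mathcal L}(X)=\lim_{n\to\infty}\frac{\mathcal L^*(X^n)}n$$
exist. Below, $K$ and all implied constants are absolute.

#### 3.2.1 Optimality guarantees

> **Theorem 1.** *Pairwise and complete disentanglement are equivalent.* Let $\varepsilon>0$ and $\mathcal L(\theta)\le\varepsilon$. For all sufficiently large $n$, there is an atomic decomposition of $X^n$ with
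> $$\sum_{i=1}^M\Big[d(X_i^n,z_{\mathcal A_i})+d(C_i^n,z_{\mathcal A_i^c})\Big]\le KM^4\varepsilon n.\tag{2}$$
> Moreover, every $X$ satisfies
> $$\bar{\mathcal L}(X)\ \le\ \bar D(X)\ \le\ KM^4\,\bar{\mathcal L}(X).\tag{3}$$
>
> *Proof.* See Appendix D.1.

The loss need not be small in absolute terms. It may be many bits, and the bound is informative whenever $M^4\varepsilon$ is small compared with the entropy of the data.

Theorem 1 also constrains the entropies of a single sample. The nonnegative areas $\mu(A)=H(z_A)/n$ satisfy
$$\Big|H(X_S)-\sum_{A\cap S\ne\varnothing}\mu(A)\Big|\le KM^4\varepsilon\qquad\text{for all }S\subseteq\mathcal M.$$

The next result gives atoms for a single sample, using stochastic encoders with a common context.

> **Theorem 2.** *Single-sample atoms.* Let $\theta$ be a function of $X$, let $\mathcal L(\theta)\le\varepsilon$ with $\varepsilon>0$, and let $0<p<1$. Put $\Delta=KM^3\varepsilon/p$. There are a context $Q$ and variables $(z_A)_{A\subseteq\mathcal M}$, conditionally independent given $(X,Q)$, such that for every $i$,
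> $$\begin{aligned}
> I(Q;X)&\le pH(X)+\Delta &&\text{(small context)},\\
> \mathrm{TC}(z\mid Q)&\le\Delta &&\text{(joint independence)},\\
> H(X_i\mid z_{\mathcal A_i},Q)&\le\Delta &&\text{(coverage)},\\
> I(z_{\mathcal A_i};X\mid X_i,Q)&\le\Delta &&\text{(minimality)},\\
> I(z_{\mathcal A_i^c};X_i\mid Q)&\le\Delta &&\text{(exclusion)}.
> \end{aligned}$$
>
> *Proof.* See Appendix D.2.

If $M^3\varepsilon<H(X)$, taking $p=\sqrt{M^3\varepsilon/H(X)}$ makes all five quantities $O\big(\sqrt{M^3\varepsilon H(X)}\big)$.

> **Proposition 1.** *Consistency and uniqueness.* Let $\mathcal L(\theta)\le\eta$. Let $z$ and $z'$ be atomic decompositions on one probability space, each matching every $X_i$ on $\mathcal A_i$ and every $C_i$ on $\mathcal A_i^c$ within distance $\eta$.
>
> (a) Each of $s_{ij},u_{ij},r_{ij}$ is within $14\eta$ of the atoms of $z$ in its region of the two-set diagram.
>
> (b) Every region $\mathcal F$ satisfies $d(z_{\mathcal F},z'_{\mathcal F})=O(M\eta)$.
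>
> *Proof.* See Appendix D.3.

Applied to batches, (a) shows that the given pairwise components are approximately compositions of atoms, as [5, Definition 2.3] intends.

**From pairs to atoms.** Refining by one modality at a time can multiply the error at each of the $M$ steps. We instead pass $2^M$ independent batches through a butterfly network, whose $j$-th layer exchanges the information of modality $j$ between pairs of batches. Errors then add, and are shared among all the batches.

In the ideal case, each output receives exactly one atom from a given input. The main work is to recover these atoms when the network is inexact. We reveal a random subset of the outputs and resample the others independently, which gives Theorem 2. For Theorem 1, we first replace the revealed outputs by fresh data, so that revealing them costs almost no information.

## 4 Examples

**Some term must involve all modalities.** Let $M\ge3$, let $X_1,\dots,X_{M-1}$ be independent and uniform on $\mathbb F_2^k$, and let $X_M$ be their sum. Any $M-1$ modalities of this standard parity source are independent. An objective whose terms each depend on fewer than $M$ modalities therefore cannot distinguish it from a fully independent source, for which $D=0$.

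However, $V_i=z_{\mathcal A_i}$ always satisfies
$$I(V_M;V_1,\dots,V_{M-1})\le I(V_M;V_1)+I(V_M;V_2,\dots,V_{M-1}).$$
The parity source violates this by $k$ bits. Replacing each $V_i$ by $X_i$ changes each term by at most $\sum_i d(X_i,V_i)$. The same argument applies to batches, so $\bar D(X)\ge k/3$.

**Separately optimal pairs can be incompatible.** Let $a,b$ be independent uniform bits, with $X_1=a$ and $X_2=X_3=(a,b)$. Both $u_{21}=b$ and $u_{31}=a+b$ are perfect unique components for their pairs. Together they reveal $X_1$, so they cannot come from one atomic decomposition. The term $I(X_1;C_1)$ detects this.

**Exact intersections can miss everything.** Let $M\ge3$, and take an independent uniform bit $t_A$ for each nonempty $A$. Let each modality and each component list the sums $t_A+t_B$ with $A,B$ in its region. Then $\mathcal L(\theta)=1$ and $H(X)=2^M-2$.

A common function of all $X_i$ with $i\in A$ and all $C_j$ with $j\notin A$ depends only on $t_A$. It is also invariant under flipping all bits, so it is constant. Thus a one-bit loss can make every exact intersection trivial.

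## 5 Limitations and future directions

Our results concern population quantities and finite alphabets. They establish existence, and give neither an efficient training algorithm nor a practical batch size. An atom is approximately determined by each of its modalities, but we do not construct encoders that read only one modality. Real data need not admit a small loss. If none is achievable even on batches, (3) rules out a good atomic decomposition as well.

We do not know whether the term $pH(X)$ can be removed from Theorem 2 while keeping an error polynomial in $M$ and linear in $\varepsilon$. The best exponent of $M$ is also open.

## 6 Conclusion

The exponential number of multimodal interactions does not require an exponential objective. Once the two-set diagrams include their outer regions and agree on the complements of the modalities, they assemble into a full diagram of independent factors. On large batches, this costs only a polynomial factor in the error.

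## A Useful Notation

| Symbol | Meaning |
|---|---|
| $\{0,1\}^M$, $N=2^M$ | Subsets of $\mathcal M$, with addition modulo 2, and their number |
| $\mathcal H_i^b$ | The half-cube $\{w:w_i=b\}$, so $\mathcal H_i^1=\mathcal A_i$ |
| $\bar{\mathcal H}$ | The complement of a half-cube $\mathcal H$ |
| $L_i^1,\ L_i^0$ | $X_i$ and $C_i$ |
| $L$ | The tuple of all $L_i^b$ |
| $c_{ij}^{11},c_{ij}^{10},c_{ij}^{01},c_{ij}^{00}$ | $s_{ij},u_{ij},u_{ji},r_{ij}$, so $c_{ij}^{ab}=c_{ji}^{ba}$ |
| $p$-random set | Contains each element independently with probability $p$ |
| $x\lesssim y$ | $x$ is at most an absolute constant times $y$ |

Information quantities involving random index sets are computed with those sets fixed, and then averaged by $\mathbb E$. Terms $o(n)$ may depend on the distribution and on $M$.

## B Supplementary Related Work

Identifiability results recover partially shared factors [6, 7] or the globally shared factor [8] under a generative model. Our results start from an arbitrary distribution and deduce an approximate factor model from the loss. Sources with an exact atomic decomposition are known in information theory as hypergraphical sources [9].

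The closest exact result is due to Harding [10]: pairwise compatible direct product decompositions of a structure have a common refinement. Romashchenko [11] gives an approximate extraction criterion for three strings. Stability of almost commuting families has been studied in operator norm [12] and in the rank metric [13]. We know of no earlier entropy bound for the full decomposition that is polynomial in $M$.

Several of our tools are borrowed. Lemma 1 combines Razborov's argument for submodular complexity measures [14] with random conditioning as in [15]. Lemma 2 uses covering by permutations, following Ahlswede [16]. Conditional copies are used as in [17]. The network has the shape of the polar transform [18], and the averaging in Lemma 5 is that of the area theorem [19].

## C Information Theory Background

**Basic inequalities.** The distance $d$ satisfies the triangle inequality, is subadditive over tuples, and bounds $|H(a\mid c)-H(b\mid c)|$. The chain rule gives
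$$I(a;b\mid c)\le I(a';b'\mid c)+H(a\mid a',c)+H(b\mid b',c),\tag{4}$$
$$I(a;b\mid a',b',c)\le I(a,a';b,b'\mid c),\tag{5}$$
$$H(x\mid c)\le H(x\mid a,c)+H(x\mid b,c)+I(a;b\mid c).\tag{6}$$

**Marton's inequality [20].** A law $\nu$ and a product law $\mu$ on strings of length $n$ can be coupled with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(\nu\|\mu)}$.

**Strong functional representation [21].** Let $I=I(a;b\mid c)$. There is a seed $\Lambda$, independent of $(b,c)$, such that $a$ is a function of $(b,c,\Lambda)$ and
$$H(a\mid c,\Lambda)\le I+\log(I+1)+4.$$

Encode $a$ by a Huffman code chosen according to $(c,\Lambda)$, and call the codeword $k$. A binary string of mean length $\ell$ has entropy at most $\ell+\log(\ell+1)+2$. Therefore
$$H(k)\le I+O(\log(I+2)),\qquad a\text{ is a function of }(k,c,\Lambda).\tag{7}$$

## D Proofs

In the notation of Appendix A, the hypothesis $\mathcal L(\theta)\le\varepsilon$ reads
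$$I(L_i^0;L_i^1)\le\varepsilon,\qquad d\big(L_i^a,(c_{ij}^{a0},c_{ij}^{a1})\big)\le\varepsilon.$$
Both $(L_i^0,L_i^1)$ and $(L_j^0,L_j^1)$ are within $2\varepsilon$ of the same four components. Hence
$$H(L\mid L_i^0,L_i^1)\le4M\varepsilon.\tag{8}$$

We begin with five lemmas. The first passes from $M$ cuts to all cuts.

> **Lemma 1.** Let $(a_w)_{w\in\{0,1\}^M}$ and $c$ be random variables, and put $\lambda(G)=I(a_G;a_{G^c}\mid c)$. Suppose $\lambda(\mathcal H)\le\kappa$ for every half-cube. If $F$ is $p$-random, with $0<p<1$, then
>
> (a) $pH(a\mid c)\le\mathbb E\,H(a_F\mid c)\le pH(a\mid c)+M\kappa$;
>
> (b) $\mathbb E\,\lambda(F)\le2M\kappa$, and $\lambda(G)\le8M\kappa$ for every fixed $G$;
>
> (c) $\mathbb E\,\mathrm{TC}(a\mid a_F,c)\le M\kappa/p$.

*Proof.* We suppress the conditioning on $c$. Let $\phi(p)=\mathbb E\,H(a_F)$. Its derivative
$$\phi'(p)=\sum_w\mathbb E\,H(a_w\mid a_{F\setminus w})$$
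is nonincreasing. Thus $\phi$ is concave with $\phi(0)=0$, which gives the lower bound in (a).

For the upper bound, toss one $p$-coin for each string of length $k$. Let $F_k$ contain those $w$ whose first $k$ bits have a successful coin. Then $\mathbb E\,H(a_{F_0})=pH(a)$, and $F_M$ is $p$-random. For each $b$, the sets $F_k\cap\mathcal H_k^b$ and $F_{k-1}\cap\mathcal H_k^b$ have the same law. Therefore
$$\mathbb E\,H(a_{F_k})\le\sum_{b=0}^1\mathbb E\,H(a_{F_{k-1}\cap\mathcal H_k^b})\le\mathbb E\,H(a_{F_{k-1}})+\kappa.$$
Summing over $k$ proves (a).

For (b), we have $\mathbb E\,\lambda(F)=\phi(p)+\phi(1-p)-\phi(1)\le2M\kappa$. The function $\lambda$ is nonnegative, symmetric and submodular. Its value on a union or intersection is therefore at most the sum of its values on the two sets. Take $p=1/2$ and $F'=F\triangle G^c$, which is also $1/2$-random. Since $G=(F\cap F')\cup(F^c\cap F'^c)$, we get $\lambda(G)\le2\lambda(F)+2\lambda(F')$. Taking expectations completes (b).

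Finally, concavity gives $\phi'(p)\le\phi(p)/p$, so
$$\mathbb E\,\mathrm{TC}(a\mid a_F)=(1-p)\phi'(p)-\phi(1)+\phi(p)\le\frac{\phi(p)}p-\phi(1)\le\frac{M\kappa}p.\qquad\square$$

The second lemma removes a dependence while approximately preserving every feature of the samples.

> **Lemma 2.** Let $(\mathbf S,\mathbf U)$ be $n$ independent copies of $(S,U)$. There is a variable $\mathbf U'$, distributed as $\mathbf U$ and independent of $\mathbf S$, such that every function $g$, applied sample by sample, satisfies
> $$d\big(g(\mathbf U),g(\mathbf U')\big)\le2nI(S;U)+o(n).$$

*Proof.* Put $I=I(S;U)$ and $q=\lceil2^{nI}\rceil$. Independently draw uniform permutations $\pi_1,\dots,\pi_q$ of the $n$ positions and a uniform index $J$. Let $\mathbf V=\pi_J\mathbf U$. For every fixed list of permutations, $\mathbf V$ has the law of $\mathbf U$, and
$$I(\mathbf S;\mathbf V)=\mathbb E\log\frac1q\sum_{k=1}^q f(\mathbf S,\pi_k^{-1}\mathbf V),\qquad f(\mathbf s,\mathbf u)=\frac{P(\mathbf s,\mathbf u)}{P(\mathbf s)P(\mathbf u)}.$$

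Let $T$ be the set of rearrangements of $\mathbf U$. When we average over the list, each $\pi_k^{-1}\mathbf V$ with $k\ne J$ is uniform on $T$. The corresponding summand has conditional mean $P(T\mid\mathbf S)/P(T)\le1/P(T)$. By Jensen's inequality, the average of $I(\mathbf S;\mathbf V)$ is at most
$$\mathbb E\log\Big(\frac{f(\mathbf S,\mathbf U)}q+\frac1{P(T)}\Big)\le1+\mathbb E\big(\log f(\mathbf S,\mathbf U)-nI\big)_++H(T)=o(n).$$
Here $\log f(\mathbf S,\mathbf U)$ is a sum of $n$ independent bounded terms of mean $I$, and $T$ takes polynomially many values. Fix a list with $I(\mathbf S;\mathbf V)=o(n)$.

Apply Marton's inequality conditionally on each value of $\mathbf S$. This gives $\mathbf U'$, independent of $\mathbf S$ and with the required law, that differs from $\mathbf V$ in $o(n)$ positions on average. Let $E$ record these positions and both symbols at each. Then $H(E)=o(n)$. Given $(J,E)$, the variables $g(\mathbf U)$ and $g(\mathbf U')$ determine each other, so their distance is at most $2H(J,E)\le 2nI+o(n)$. $\square$

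We next describe the structure produced by the network.

> **Definition D.1.** A *$\delta$-array* $(Z,Y)$ consists of independent *rows* $Z_1,\dots,Z_m$, *columns* $(Y_w)_{w\in\{0,1\}^M}$, and a function $Z_\rho^{\mathcal H}$ of each row for each half-cube $\mathcal H$. Writing $Z^{\mathcal H}=(Z_\rho^{\mathcal H})_\rho$, we require
> $$d(Y_{\mathcal H},Z^{\mathcal H})\le\delta,\qquad I(Z^{\mathcal H};Z^{\bar{\mathcal H}})\le\delta,\qquad H(Z\mid Z^{\mathcal H},Z^{\bar{\mathcal H}})\le\delta.$$

In particular, $d(Y,Z)\le3\delta$. The last two quantities in the definition are sums over rows, so their bounds also hold for any subset of rows.

> **Lemma 3.** For large $n$, there are jointly distributed families $Z=(Z_y)$ and $Y=(Y_w)$, indexed by $\{0,1\}^M$, each consisting of $N$ independent copies of $L^n$, with the following property. Both $(Z,Y)$ and $(Y,Z)$ are $\delta$-arrays with $\delta\lesssim M^2\varepsilon nN$, for the functions
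> $$Z_y^{\mathcal H_i^e}=L_i^{y_i+e}(Z_y),\qquad Y_w^{\mathcal H_i^e}=L_i^{w_i+e}(Y_w).$$

*Proof.* **One gate.** Fix $j$, and let $G^a$ consist of $L_j^a$ and all $c_{jk}^{ab}$ with $k\ne j$ and $b\in\{0,1\}$. Then $H(G^a\mid L_j^a)\le(M-1)\varepsilon$, so $I(G^0;G^1)\le2M\varepsilon$ by (4).

Let $\xi$ be a batch of $n$ copies of $(X,\theta)$. Lemma 2, applied to $(S,U)=(G^0,G^1)$, extends $\xi$ by a variable $\mathbf U'$ independent of $\mathbf S$. Take two independent batches $\xi_0,\xi_1$, and extend them independently. The pairs $(\mathbf S_0,\mathbf U'_1)$ and $(\mathbf S_1,\mathbf U'_0)$ are independent, and each has the law of $(\mathbf S,\mathbf U')$.

Using fresh randomness, draw $\zeta_e$ from the law of $\xi$ given $(\mathbf S,\mathbf U')=(\mathbf S_e,\mathbf U'_{1-e})$. The outputs $\zeta_0,\zeta_1$ are again independent batches with exactly the original law. Two uses of Lemma 2 give, for large $n$ and every function $g$ of $G^1$,
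$$G^0(\zeta_e)=G^0(\xi_e),\qquad d\big(g(\zeta_e),g(\xi_{1-e})\big)\le9M\varepsilon n.\tag{9}$$

For $k\ne j$, the variable $L_k^b$ is within $\varepsilon$ of $(c_{jk}^{0b},c_{jk}^{1b})$. The first component belongs to $G^0$ and the second to $G^1$. Hence
$$d\Big(\big(L_k^b(\xi_0),L_k^b(\xi_1)\big),\ \big(L_k^b(\zeta_0),L_k^b(\zeta_1)\big)\Big)\lesssim M\varepsilon n.\tag{10}$$

**The network.** Place independent batches at the vertices of $\{0,1\}^M$. For $j=1,\dots,M$ in turn, apply the gate for $j$ on every edge in direction $j$, using independent randomness. After each layer, the batches are independent and have their original law. Let $Z$ and $Y$ be the values of $L$ before the first layer and after the last.

Fix $i,b,e$, and follow the values of $L_i^b$ on $\mathcal H_i^e$. For $j\ne i$, both half-cubes $\mathcal H_i^0,\mathcal H_i^1$ are unions of edges in direction $j$. Layer $j$ therefore changes the tuple we follow by $O(M\varepsilon nN)$, by (10). Layer $i$ moves it to $\mathcal H_i^{e+b}$ with the same bound, by (9). Thus
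$$d\Big(\big(L_i^b(Z_y)\big)_{y_i=e},\ \big(L_i^b(Y_w)\big)_{w_i=e+b}\Big)\lesssim M^2\varepsilon nN.\tag{11}$$

It follows that $Z^{\mathcal H_i^e}$ is within $O(M^2\varepsilon nN)$ of $(L_i^0(Y_w),L_i^1(Y_w))_{w_i=e}$. By (8), this tuple is within $4M\varepsilon nN$ of $Y_{\mathcal H_i^e}$. The other two array conditions follow from $I(L_i^0;L_i^1)\le\varepsilon$ and (8). Since (11) is symmetric in $Z$ and $Y$, the argument also applies to $(Y,Z)$. $\square$

For a set $R$ of rows and a set $F$ of columns, define the *resampled columns* $\tilde Y_w$ as follows. Draw each one from the law of $Y_w$ given $(Z_R,Y_F)$, using fresh randomness for every $w$. In particular, $\tilde Y_w=Y_w$ for $w\in F$. The next lemma shows that this independent resampling loses little information.

> **Lemma 4.** In a $\delta$-array, fix $R$ and a half-cube $\mathcal H$, and let $F$ be $p$-random. Then
> $$\mathbb E\,H(Z_R^{\mathcal H}\mid\tilde Y_{\mathcal H},Y_F)\lesssim M\delta/p.$$

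*Proof.* Using fresh randomness, draw a second copy $(Z',Y')$ of the array conditionally on $Z'_R=Z_R$. Put $a_w=(Y_w,Y'_w)$. The rows of $Z$, together with the rows of $Z'$ outside $R$, are independent. So (4) gives, for every half-cube $\mathcal K$,
$$I(a_{\mathcal K};a_{\bar{\mathcal K}})\le4\delta+I\big(Z^{\mathcal K},Z'^{\mathcal K};Z^{\bar{\mathcal K}},Z'^{\bar{\mathcal K}}\big)\le6\delta.\tag{12}$$

Fix $F$, and write $B=Z_R^{\mathcal H}$ and $\tau=\mathrm{TC}(a\mid a_F)$. Given $Z_R$, the copy $Y'$ is independent of $(Y,\tilde Y)$. Hence $(\tilde Y_w,Y'_w,a_F)$ has the law of $(Y_w,Y'_w,a_F)$ for each $w$, and
$$\begin{aligned}
H(Y'_{\mathcal H}\mid\tilde Y_{\mathcal H},a_F)
&\le\sum_{w\in\mathcal H}H(Y'_w\mid Y_w,a_F)\\
&=\sum_{w\in\mathcal H}\big[H(a_w\mid a_F)-H(Y_w\mid a_F)\big]\\
&\le H(Y'_{\mathcal H}\mid Y_{\mathcal H},a_F)+\tau.
\end{aligned}$$
Both $H(B\mid Y_{\mathcal H})$ and $H(B\mid Y'_{\mathcal H})$ are at most $\delta$. With (6), this yields
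$$I(\tilde Y_{\mathcal H};Y'_{\mathcal H}\mid a_F)\ge I(Y_{\mathcal H};Y'_{\mathcal H}\mid a_F)-\tau\ge H(B\mid a_F)-2\delta-\tau.\tag{13}$$

Almost all of this mutual information passes through $B$. Indeed, by (5) and conditional independence given $Z_R$,
$$I(\tilde Y_{\mathcal H};Y'_{\mathcal H}\mid B,a_F)\le I(Z_R,Y'_{\bar{\mathcal H}};Y'_{\mathcal H}\mid B)=I(Z_R,Y_{\bar{\mathcal H}};Y_{\mathcal H}\mid B).$$
By (4), the right side is at most
$$I(Z^{\bar{\mathcal H}};Z^{\mathcal H}\mid B)+H(Z_R,Y_{\bar{\mathcal H}}\mid Z^{\bar{\mathcal H}},B)+H(Y_{\mathcal H}\mid Z^{\mathcal H})\le4\delta.$$
The left side of (13) is therefore at most $I(\tilde Y_{\mathcal H};B\mid a_F)+4\delta$, so
$$H(B\mid\tilde Y_{\mathcal H},Y_F,Y'_F)\le6\delta+\tau.$$

Removing $Y'_F$ from the conditioning costs
$$I(B;Y'_F\mid\tilde Y_{\mathcal H},Y_F)\le I(Z_R;Y'_F\mid Y_F)\le H(Z\mid Y)+I(Y_{F^c};Y'_F\mid Y_F),$$
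which is at most $3\delta+I(a_F;a_{F^c})$. In total,
$$H(B\mid\tilde Y_{\mathcal H},Y_F)\le9\delta+\mathrm{TC}(a\mid a_F)+I(a_F;a_{F^c}).$$
Average over $F$, using Lemma 1 and (12). $\square$

We now select one row. Independently choose a $p$-random set $F$ of columns, a uniform row $\rho$, and a uniform $t\in[1/3,2/3]$. Let $R_t$ be a $t$-random set of rows, and put $R=R_t\cup\{\rho\}$. Since $t$ and $1-t$ are at least $1/3$, every nonnegative function $g$ satisfies
$$\mathbb E\,g(R,\rho)\le\frac3m\,\mathbb E\sum_{\sigma\in R_t}g(R_t,\sigma),\qquad
\mathbb E\,g(R,\rho)\le\frac3m\,\mathbb E\sum_{\sigma\notin R_t}g(R_t\cup\{\sigma\},\sigma).\tag{14}$$

> **Lemma 5.** Suppose every row of a $\delta$-array has entropy $h$. Put $Q=(Y_F,Z_{R\setminus\rho})$ and $\beta=M\delta/(pm)$. Then
>
> (a) $\big|\mathbb E\,I(Z_\rho;Q)-ph\big|\lesssim\beta$;
>
> (b) $\mathbb E\sum_w I(\tilde Y_w;Z_\rho\mid Q)\le(1-p)h+O(\beta)$;
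>
> (c) $\mathbb E\,H(Z_\rho^{\mathcal H}\mid\tilde Y_{\mathcal H},Q)\lesssim\beta$ for every half-cube $\mathcal H$.

*Proof.* For any set function $f$, integrating the derivative of $\mathbb E f(R_t)$ in $t$ gives
$$\mathbb E\big[f(R\setminus\rho)-f(R)\big]=\frac3m\big[\mathbb Ef(R_{1/3})-\mathbb Ef(R_{2/3})\big].\tag{15}$$

For fixed $R$, inequality (4) and row independence give $I(Y_{\mathcal H};Y_{\bar{\mathcal H}}\mid Z_R)\le3\delta$. Also, $H(Y\mid Z_R)$ is within $3\delta$ of $(m-|R|)h$. Lemma 1 therefore gives the two-sided estimates
$$f_1(R):=\mathbb E_F\,H(Y_F\mid Z_R)=p(m-|R|)h+O(M\delta),$$
$$f_2(R):=\mathbb E_F\sum_wH(Y_w\mid Y_F,Z_R)=(1-p)(m-|R|)h+O(M\delta/p).$$

The decrement of $f_1$ in (15) is $\mathbb E_F\,I(Z_\rho;Q)$, because the rows are independent. The decrement of $f_2$ is $\mathbb E_F\sum_wI(Y_w;Z_\rho\mid Q)$, which is unchanged when each $Y_w$ is replaced by $\tilde Y_w$. So (15) proves (a) and (b).

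For (c), the chain rule gives, for fixed $R$ and $F$,
$$\sum_{\sigma\in R}H(Z_\sigma^{\mathcal H}\mid\tilde Y_{\mathcal H},Y_F,Z_{R\setminus\sigma})\le H(Z_R^{\mathcal H}\mid\tilde Y_{\mathcal H},Y_F).$$
Apply Lemma 4 and the first inequality of (14). $\square$

### D.1 Proof of Theorem 1

Take the array of Lemma 3, with its $N$ batches as rows. Put $p=1/2$, $h=nH(L)$ and $\gamma=M^3\varepsilon n$. Then $\beta\lesssim\gamma$.

**Step 1: an uninformative context.** Let $\Omega$ be a copy of $Y$ independent of $(Z,Y)$. Put $F^0=F$ and $F^1=F^c$. For $e=0,1$, let $Y^{(e)}$ equal $\Omega$ on $F^e$ and equal $Y$ elsewhere. Since the columns are independent, $Y^{(e)}$ has the law of $Y$ for every fixed $F$.

Using fresh randomness, draw $Z^{(e)}$ from the law of $Z$ given $Y=Y^{(e)}$. Each $(Z^{(e)},Y^{(e)})$ is then a copy of the array. Let $\tilde Y^{(e)}$ and $Q^{(e)}$ be its resampled columns and its context, for the choices $(F^e,R,\rho)$. Lemma 5 applies to each copy. Define
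$$W_y=(Z_y,Z_y^{(0)},Z_y^{(1)}),\qquad Q=(\Omega,W_{R\setminus\rho}),\qquad v_w=\tilde Y_w^{(e)}\ \text{ for the $e$ with }w\notin F^e.$$

The $v_w$ are independent given $(W_\rho,Q)$. The context $Q$ determines both $Q^{(e)}$, and the conditional law of $v_w$ depends only on $(Z_\rho^{(e)},Q^{(e)})$. Hence $I(v_w;W_\rho\mid Q)\le I(\tilde Y_w^{(e)};Z_\rho^{(e)}\mid Q^{(e)})$. Lemma 5(b), used for both copies, gives
$$\mathbb E\sum_wI(v_w;W_\rho\mid Q)\le h+O(\gamma).\tag{16}$$

Now we use the fact that $(Y,Z)$ is also an array. For a half-cube $\mathcal K$ of rows, $(Y^{(e)})^{\mathcal K}$ is a function of $(Y^{\mathcal K},\Omega)$. Therefore $H(W_{\mathcal K}\mid Y^{\mathcal K},\Omega)\le3\delta$. Set
$$\lambda(G)=I(W_G;W_{G^c}\mid\Omega).$$
Then (4) gives $\lambda(\mathcal K)\le7\delta$, and Lemma 1(b) gives $\mathbb E\,\lambda(R_t)\le14M\delta$.

The rows of $Z$ are mutually independent and independent of $\Omega$. For every set $G$ of rows, it follows that
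$$\sum_{y\notin G}I(Z_y;\Omega,W_G)\le I(Z_{G^c};W_G\mid\Omega)\le\lambda(G).$$
The second inequality of (14) now yields
$$\mathbb E\,I(Z_\rho;Q)\lesssim\gamma.\tag{17}$$

To prove coverage, fix $\mathcal H$ and write $T_y=\big((Z_y^{(0)})^{\mathcal H},(Z_y^{(1)})^{\mathcal H}\big)$. The tuples $Y_{\mathcal H}^{(0)}$ and $Y_{\mathcal H}^{(1)}$ together determine $Y_{\mathcal H}$, so $H(Z^{\mathcal H}\mid T)\le3\delta$. By the chain rule and (5),
$$\sum_{y\in G}H(Z_y^{\mathcal H}\mid T_y,\Omega,W_{G\setminus y})\le H(Z_G^{\mathcal H}\mid T_G,\Omega)\le3\delta+\lambda(G).$$
Thus $\mathbb E\,H(Z_\rho^{\mathcal H}\mid T_\rho,Q)\lesssim\gamma$, by (14).

The pair $(v_{\mathcal H},Q)$ determines $(\tilde Y_{\mathcal H}^{(e)},Q^{(e)})$ for both $e$. So Lemma 5(c) gives $\mathbb E\,H(T_\rho\mid v_{\mathcal H},Q)\lesssim\gamma$. Combining the two bounds,
$$\mathbb E\,H(Z_\rho^{\mathcal H}\mid v_{\mathcal H},Q)\lesssim\gamma.\tag{18}$$

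Put $\mathbf L=Z_\rho$ and $W=W_\rho$. The batch $\mathbf L$ has the law of $L^n$ and is independent of $(F,R,\rho)$. Append $(F,R,\rho)$ to $Q$, and relabel $v_{A+\rho}$ as $v_A$. Using (18) for both half-cubes in direction $i$, the estimates (16)–(18) become
$$I(\mathbf L;Q)\lesssim\gamma,\qquad\sum_AI(v_A;W\mid Q)\le h+O(\gamma),\qquad H(\mathbf L_i^b\mid v_{\mathcal H_i^b},Q)\lesssim\gamma.\tag{19}$$

**Step 2: removing the context.** We regenerate this joint law by strong functional representation.

1. Generate $Q$ from $\mathbf L$ and an independent seed $\Lambda_0$. For large $n$, $H(Q\mid\Lambda_0)\lesssim\gamma$.
2. Draw $W$ from its law given $(\mathbf L,Q)$.
3. Generate each $v_A$ from $(W,Q)$ and its own independent seed $\Lambda_A$. Let $k_A$ be its codeword from (7), with $c=Q$.

The tuple $\Lambda$ of all seeds is independent of $\mathbf L$. The $N$ logarithmic overheads total $o(n)$. Since $(k_A,Q,\Lambda)$ determines $v_A$, (19) gives
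$$\sum_AH(k_A\mid\Lambda)\le h+O(\gamma),\qquad H(\mathbf L_i^b\mid k_{\mathcal H_i^b},\Lambda)\le H(Q\mid\Lambda)+O(\gamma)\lesssim\gamma.\tag{20}$$

For the reverse conditional entropies, use
$$H(k_{\mathcal H_i^b}\mid\mathbf L_i^b,\Lambda)=H(k_{\mathcal H_i^b}\mid\Lambda)-H(\mathbf L_i^b)+H(\mathbf L_i^b\mid k_{\mathcal H_i^b},\Lambda).$$
By (8) and (20), the sum over $b$ is $O(\gamma)$. The same two estimates give $H(k\mid\Lambda)\ge h-O(\gamma)$, and hence $\mathrm{TC}(k\mid\Lambda)\lesssim\gamma$. We can therefore fix a value of $\Lambda$, without changing the law of $\mathbf L$, for which
$$\sum_{i,b}d(\mathbf L_i^b,k_{\mathcal H_i^b})+M\,\mathrm{TC}(k)\lesssim M\gamma.\tag{21}$$

**Step 3: exact independence.** Order the subsets $A$, and take $n'$ independent copies of $(\mathbf L,k)$. For each $A$, apply Lemma 2 to $(S,U)=(k_{<A},k_A)$. Draw its output $z_A$ from the copies of $k_{\le A}$, using fresh randomness.

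The variable $z_A$ is independent of the copies of $k_{<A}$, from which the earlier outputs were drawn. It is therefore independent of $z_{<A}$, so the atoms are mutually independent. Moreover,
$$\sum_Ad(z_A,k_A^{n'})\le2n'\sum_AI(k_A;k_{<A})+o(n')=2n'\,\mathrm{TC}(k)+o(n').$$
Each atom belongs to $M$ half-cubes. With (21), this proves (2) for the batch size $nn'$ when $n'$ is large. Larger batches are handled by concatenation, since the leftover samples contribute a bounded error.

**Step 4: the equivalence.** Applying (2) to the source $X^m$ gives $m\bar D(X)\le KM^4\mathcal L^*(X^m)$. Letting $m\to\infty$ proves the upper bound in (3).

Conversely, take any atomic decomposition $z$. Put $s_{ij}=z_{\mathcal A_i\cap\mathcal A_j}$ and $u_{ij}=z_{\mathcal A_i\setminus\mathcal A_j}$. Let $r_{ij}$ list the atoms of the nonempty sets containing neither $i$ nor $j$. The first term of (1) equals $d(X_i,z_{\mathcal A_i})$, and the second is zero. The third is at most $H(X_i\mid z_{\mathcal A_i})$, by (4). Thus $\mathcal L^*\le D$ for every source, and in particular for every $X^m$. $\square$

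### D.2 Proof of Theorem 2

Here $L$ and $X$ determine each other. Take the array of Lemma 3, and regard its $m=nN$ individual input samples as the rows. It remains a $\delta$-array, because the functions $Z^{\mathcal H}$ act sample by sample. Put $\gamma=M^3\varepsilon/p$, so that $\beta\lesssim\gamma$ in Lemma 5.

Identify $L$ with $Z_\rho$, and append $(F,R,\rho)$ to the context of that lemma. Put $z_A=\tilde Y_{A+y}$, where $y$ is the batch containing $\rho$. These variables are independent given $(X,Q)$. Lemma 5(a) gives the bound on $I(Q;X)$, and the three parts together give
$$\sum_AI(z_A;X\mid Q)\le H(X\mid Q)+O(\gamma),\qquad H(L_i^b\mid z_{\mathcal H_i^b},Q)\lesssim\gamma.\tag{22}$$
The second estimate includes coverage. With (8), it also gives $H(X\mid z,Q)\lesssim\gamma$. By conditional independence,
$$\mathrm{TC}(z\mid Q)=\sum_AI(z_A;X\mid Q)-I(z;X\mid Q)\lesssim\gamma.$$

For minimality, conditional independence, (22) and (8) give
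$$\sum_bI(z_{\mathcal H_i^b};X\mid Q)\le H(X\mid Q)+O(\gamma),\qquad\sum_bI(z_{\mathcal H_i^b};L_i^b\mid Q)\ge H(X\mid Q)-O(\gamma).$$
Subtracting, we obtain $\sum_bI(z_{\mathcal H_i^b};X\mid L_i^b,Q)\lesssim\gamma$.

Finally, (4) gives exclusion:
$$I(z_{\mathcal A_i^c};X_i\mid Q)\le\mathrm{TC}(z\mid Q)+H(X_i\mid z_{\mathcal A_i},Q)\lesssim\gamma.\qquad\square$$

### D.3 Proof of Proposition 1

(a) Fix $i\ne j$. Write $c^{ab}=c_{ij}^{ab}$ and $t^{ab}=z_{\mathcal H_i^a\cap\mathcal H_j^b}$. By the triangle inequality,
$$d\big((c^{a0},c^{a1}),(t^{a0},t^{a1})\big)\le2\eta,\qquad d\big((c^{0b},c^{1b}),(t^{0b},t^{1b})\big)\le2\eta.$$
The four variables $t^{ab}$ are independent, so (6) gives $H(c^{ab}\mid t^{ab})\le4\eta$. In the other direction, with $b'=1-b$, inequality (4) gives
$$H(t^{ab}\mid c^{ab})\le H(t^{ab}\mid c^{ab},c^{ab'})+I(t^{ab},c^{ab};c^{ab'})\le2\eta+8\eta.$$

(b) Put $a_A=(z_A,z'_A)$. Every half-cube satisfies $d(z_{\mathcal H},z'_{\mathcal H})\le2\eta$. Since the $z_A$ are independent, (4) gives $I(a_{\mathcal H};a_{\bar{\mathcal H}})\le4\eta$. By (5) and Lemma 1(b),
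$$H(z_{\mathcal F}\mid z'_{\mathcal F})\le H(z\mid z')+I(a_{\mathcal F};a_{\mathcal F^c})\le4\eta+32M\eta.$$
The same bound holds with $z$ and $z'$ exchanged. $\square$
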